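\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{ex}{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Lg}{\mathcal{L}}
\newcommand{\Dl}{\mathcal{D}}
\newcommand{\Bl}{\mathcal{B}}
\newcommand{\Hg}{\mathcal{H}}
\newcommand{\Ef}{\mathcal{E}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\KD}{\mathbf{KD}}
\newcommand{\KT}{\mathbf{KT}}
\newcommand{\Sf}{\mathbf{S5}}
\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\Grp}{\mathsf{Grp}}
\newcommand{\Un}{\mathsf{Un}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\dm}[1]{\langle #1\rangle}
\newcommand{\dn}{{\downarrow}}

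\begin{document}

\title{Uniform Agent-interpolation of Group Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uniform agent-interpolation allows agents, as well as propositional variables, to be forgotten. This paper asks which notions of group knowledge have this property. We consider languages with infinitely many agents which contain individual knowledge, are closed under renaming of agents, and are generated by arbitrary non-counting operators of depth one. Over $\K$ and $\KD$, Craig and uniform agent-interpolation coincide for these languages, and we characterize them. A language with the property either defines all of distributed knowledge or is, up to equivalence, generated by a guarded form of it, possibly with a test for equal information. For finitely generated languages the property is decidable. For Boolean pooling rules over $\K$, $\KD$ and $\KT$, the languages with the property form a chain of type $\omega+1+\omega^*$ whose middle point is distributed knowledge. Over $\Sf$, the only pooling languages with Craig agent-interpolation are, up to equivalence, those of distributed knowledge, with or without a bound on the size of groups.
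\end{abstract}

\section{Introduction}

A logic has the Craig interpolation property if every valid implication $\alpha\to\beta$ passes through a formula built from the symbols shared by $\alpha$ and $\beta$. It has the uniform interpolation property if this formula can be chosen from $\alpha$ and the shared symbols alone. In a multi-agent logic, agents may be counted among the symbols. We then speak of \emph{agent-interpolation}. In this paper, CIP and UIP always denote the agent versions of the two properties.

Uniform interpolation was proved for intuitionistic logic by Pitts \cite{pitts}, and for the modal logic $\K$ by Ghilardi \cite{ghilardi} and Visser \cite{visser}. B\'{\i}lkov\'a \cite{bilkova} gave proof-theoretic arguments for $\K$ and $\KT$. The forgetting of variables in multi-agent logics is studied by Wolter \cite{wolter} and Fang et al.\ \cite{fang}, and in the presence of distributed knowledge by Wang and Fang \cite{wangfang}. As for agents, Murai and Sano \cite{murai} proved CIP for several logics of distributed knowledge, and Murai, Liu and Sano \cite{mls} added $\mathbf{K45}$, $\mathbf{KD45}$ and $\Sf$. B\'{\i}lkov\'a, Fussner and Kuznets \cite{bfk} treated individual knowledge in $\Sf$. Su \cite{su} formulated UIP for distributed knowledge and proposed an algorithm for $\K$, $\KD$ and $\KT$ (see Remark \ref{rem:su}).

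These works fix the group operator in advance. However, a group can combine its information in many ways. It can vote on which worlds are possible, as in graph aggregation \cite{endriss}, consult its maximal consistent subgroups \cite{lindqvist}, or compare its members \cite{baltag}. Which of these operations allow agents to be forgotten? For example, let $M_{abe}\,p$ say that $p$ holds in every world considered possible by two of $a,b,e$. Over $\K$, the implication
\[
M_{abe}\,p\to(K_{e'}\bot\to M_{abe'}\,p)
\]
is valid, and each of its interpolants is equivalent to $D_{\{a,b\}}p$. So distributed knowledge appears even though neither side mentions it.

This paper shows that this is a general phenomenon. We consider all languages which contain individual knowledge, treat infinitely many agents alike, and are generated by operators that inspect the successors of the current world without counting them. The results are as follows, with languages taken up to equivalence.
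\begin{enumerate}
\item Over $\K$ and $\KD$, CIP and UIP coincide. The languages having them correspond bijectively to certain combinatorial objects, which we call splittings (Theorem \ref{thm:main}).
\item Over $\K$ and $\KD$, such a language either defines all of distributed knowledge, or belongs to one of two explicit families of guarded distributed knowledge (Theorem \ref{thm:guard}). The proof uses the Hales--Jewett theorem. It follows that UIP is decidable for finitely generated languages.
\item Over $\K$, $\KD$ and $\KT$, the languages of Boolean pooling rules with CIP or UIP are exactly
\[
\Dl_1<\Dl_2<\cdots<\Dl_\omega<\cdots<\Bl_2<\Bl_1
\]
(Theorem \ref{thm:chain}). Here $\Dl_k$ has distributed knowledge for groups of at most $k$ agents, and $\Bl_m$ also lets groups of at least $m$ agents subtract the relations of other agents.
\item Over $\Sf$, the pooling languages with CIP are exactly the $\Dl_k$, $1\le k\le\omega$ (Theorem \ref{thm:s5}).
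\end{enumerate}

The closest general result is due to Seifan, Schr\"oder and Pattinson \cite{ssp}. They derive uniform interpolation for variables from a one-step condition, and relate that condition to weak pullbacks of finite surjections. Our amalgamation condition is a version of theirs in which the agents vary too. The new part is the determination of all its solutions. The use of interpolation to force operators into a language goes back at least to ten Cate \cite{tencate}.

The paper is arranged in this way. Section \ref{sec:syntax} gives the syntax and semantics. Section \ref{sec:struct} derives an amalgamation property of finite tables from CIP. Section \ref{sec:main} proves the main theorem for $\K$ and $\KD$, and Section \ref{sec:guard} treats guarded distributed knowledge. Sections \ref{sec:kt} and \ref{sec:s5} treat pooling rules and the logics $\KT$ and $\Sf$.

\section{Syntax}\label{sec:syntax}

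The set $\Agt$ of agents and the set of propositional variables are countably infinite. Agents and variables are called \emph{symbols}. A \emph{group} is a finite non-empty set of agents, and $\Grp(A)$ is the set of groups included in $A$. A \emph{renaming} is a permutation of $\Agt$. A \emph{profile} is a finite set $\Sigma$ of groups. Its restriction to $B$ is $\Sigma|B=\{X\cap B : X\in\Sigma\}\setminus\{\emptyset\}$.

A model is $M=(W,(R_a)_{a\in\Agt},V)$. Every model is a $\K$-model. It is a $\KD$-, $\KT$- or $\Sf$-model if all $R_a$ are serial, reflexive or equivalence relations, respectively. We write $\alpha\models\beta$ for local consequence over the class under discussion, and put
\[
\lambda(w,v)=\{a : wR_av\},\qquad R_G=\textstyle\bigcap_{a\in G}R_a .
\]
We call $v$ an \emph{$A$-successor} of $w$ if $\lambda(w,v)\cap A\neq\emptyset$.

\begin{defn}
Let $A$ be a finite set of agents and $I$ a finite non-empty set of \emph{names}. A \emph{table} over $(A,I)$ is a set $S\subseteq\Grp(A)\times I$. Its elements are \emph{rows}. We put $S_i=\{X:(X,i)\in S\}$ and $\Sigma(S)=\bigcup_{i\in I}S_i$. For $B\subseteq A$ and $h:I\to J$, let
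\[
S[B,h]=\{(X\cap B,h(i)) : (X,i)\in S,\ X\cap B\ne\emptyset\},\qquad
\dn S=\{(Y,i):(X,i)\in S,\ Y\in\Grp(X)\}.
\]
Given a colouring $\chi:W\to I$, the \emph{table of $w$} over $A$ consists of the rows $(\lambda(w,v)\cap A,\chi(v))$ for all $A$-successors $v$ of $w$. Its profile is written $\Sigma_A(w)$.
\end{defn}

\begin{defn}
A \emph{group operator} $O$, with group $A$ and arity $l\ge0$, is a set of tables over $(A,\{0,1\}^l)$. A \emph{language} $\Lg$ is a set of group operators which is closed under renaming and contains the box $K_a$ of every $R_a$. Its formulas are
\[
\alpha::=p\mid\bot\mid\neg\alpha\mid\alpha\wedge\alpha\mid O(\alpha_1,\dots,\alpha_l)\qquad(O\in\Lg).
\]
The formula $O(\alpha_1,\dots,\alpha_l)$ is true at $w$ iff the table of $w$ over $A$, with worlds coloured by the truth values of $\alpha_1,\dots,\alpha_l$, belongs to $O$. All members of $A$ count as occurring in this formula. The agents occurring in $\alpha$ form the set $\Agt(\alpha)$. A language is \emph{finitely generated} if it has finitely many operators up to renaming.
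\end{defn}

Two kinds of operators will receive special attention. For $f\subseteq\Grp(A)$, the \emph{pooling operator} $[f]$, with group $A$, is given by
\[
w\models[f]\alpha\quad\text{iff}\quad v\models\alpha\text{ for all $v$ with }\lambda(w,v)\cap A\in f.
\]
These are the boxes of Boolean modal logic \cite{gargov} which only look at successors. Distributed knowledge $D_G$ is the case $A=G$, $f=\{G\}$. For finite $H$ disjoint from $G$, the case $A=G\cup H$, $f=\{G\}$ is written $[G|H]$. The duals are $\dm f$, $\dm{D_G}$ and $\dm{G|H}$.

An operator $O$ is \emph{distributed} if $S\in O\Leftrightarrow\dn S\in O$. This means that $O(p_1,\dots,p_l)$ is a Boolean combination of formulas $D_G\pi$ with $\pi$ propositional. A language is called \emph{pooling} or \emph{distributed} if all its operators are.

\begin{defn}
For $1\le k\le\omega$, the language $\Dl_k$ consists of the $D_G$ with $|G|\le k$. For $1\le m<\omega$, the language $\Bl_m$ consists of all $D_G$ and all $[G|H]$ with $|G|\ge m$.
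\end{defn}

\begin{defn}
Fix one of the four classes of models. A language has \emph{CIP} if, whenever $\alpha\models\beta$, there is $\theta$ with $\alpha\models\theta\models\beta$ whose symbols occur in both $\alpha$ and $\beta$. It has \emph{UIP} if for every $\alpha$ and every finite set $s$ of symbols there is a \emph{post-interpolant} $\theta$ such that:
\begin{enumerate}[(i)]
\item every symbol of $\theta$ occurs in $\alpha$ and is not in $s$;
\item $\alpha\models\theta$;
\item if $\alpha\models\beta$ and $\beta$ has no symbol from $s$, then $\theta\models\beta$.
\end{enumerate}
Here all formulas belong to the language in question. We write $\Lg\le\Lg'$ if each $\Lg$-formula is equivalent to an $\Lg'$-formula with no new symbols, and $\Lg\simeq\Lg'$ if $\Lg\le\Lg'\le\Lg$.
\end{defn}

Pre-interpolants are obtained from post-interpolants by negation. UIP implies CIP, and both are invariant under $\simeq$. Since the presence of a row in a table can be expressed by $\dm{X|A\setminus X}$, every language satisfies $\Lg\le\Bl_1$.

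\section{Tables and Structural Properties}\label{sec:struct}

In this section $\bL\in\{\K,\KD\}$, except in Lemma \ref{lem:graph}. Every table is a $\K$-table. A table $S$ over $(A,I)$ is a $\KD$-table if $\bigcup\Sigma(S)=A$.

\begin{defn}
A \emph{system} on $\bL$-tables gives, for each $(A,I)$, an equivalence relation $\equiv$ on the $\bL$-tables over $(A,I)$, such that:
\begin{enumerate}[(E1)]
\item $\equiv$ is preserved by renamings and by the maps $S\mapsto S[B,h]$;
\item $S\equiv T$ implies $\bigcup S_i=\bigcup T_i$ for every name $i$.
\end{enumerate}
For tables over $(A,I)$, let $S\equiv_\Lg T$ mean that $S[B,h]\in O\Leftrightarrow T[B,h]\in O$ for every $O\in\Lg$ with group $B\subseteq A$ and arity $l$, and every $h:I\to\{0,1\}^l$.
\end{defn}

The relation $\equiv_\Lg$ is a system, where (E2) comes from the operators $K_a$. Its classes are definable, in the following sense. Let $S$ be a table over $(A,I)$ and let $(\pi_i)_{i\in I}$ be formulas. Suppose that each $A$-successor of $w$ satisfies exactly one $\pi_i$, and colour it by $i$. Each test in the definition of $\equiv_\Lg$ is then expressed at $w$ by applying $O$ to disjunctions of the $\pi_i$. There are finitely many tables over $(A,I)$, so finitely many tests suffice. Hence a Boolean combination $\delta_S(\vec\pi)$ of such formulas says that the table of $w$ is $\equiv_\Lg S$.

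The \emph{star} of a table $S$ over $(A,I)$ has a root and one leaf for each row. For $a\in A$, the root sees exactly the leaves $(X,i)$ with $a\in X$, and each leaf sees exactly itself. For $a\notin A$, $R_a$ is the identity. The star of an $\bL$-table is an $\bL$-model.

\begin{lem}\label{lem:star}
Fix finite sets $B$ of agents and $P$ of variables. Fix a valuation of $P$ for the root and one for each $j\in J$. Let $S$ be a table over $(A,I)$ with $B\subseteq A$, let $h:I\to J$, and give each leaf $(X,i)$ of its star the valuation of $h(i)$. Then the truth value at the root of an $\Lg$-formula with symbols in $B\cup P$ depends only on the $\equiv_\Lg$-class of $S[B,h]$.
\end{lem}
\begin{proof}
Truth at a leaf depends only on its valuation. So the arguments of an outermost operator induce a map $J\to\{0,1\}^l$ which does not depend on $S$, and the definition of $\equiv_\Lg$ applies.
\end{proof}

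\begin{prop}\label{prop:compare}
The following are equivalent:
\begin{enumerate}[(i)]
\item $\Lg\le\Lg'$ over $\bL$;
\item $S\equiv_{\Lg'}T$ implies $S\equiv_\Lg T$ for all $\bL$-tables;
\item on $\bL$-tables, each operator of $\Lg$ is a union of $\equiv_{\Lg'}$-classes.
\end{enumerate}
\end{prop}
\begin{proof}
For (i)$\Rightarrow$(ii), translate the $\Lg$-formula $\delta_S(\vec p)$ into $\Lg'$ and apply Lemma \ref{lem:star} to the stars of $S$ and $T$. The step (ii)$\Rightarrow$(iii) is immediate. Under (iii), each operator of $\Lg$ can be replaced by a disjunction of formulas $\delta_S$ of $\Lg'$, which gives (i).
\end{proof}

\begin{defn}
A system has \emph{amalgamation} if the following holds. For $j=1,2$, let $S^j$ be a table over $(A_j,I_j)$ and let $h_j:I_j\to I$ be onto. Put $A=A_1\cap A_2$ and $J=\{(i_1,i_2):h_1(i_1)=h_2(i_2)\}$. If $S^1[A,h_1]\equiv S^2[A,h_2]$, then there is a table $U$ over $(A_1\cup A_2,J)$ with $U[A_j,\pr_j]\equiv S^j$ for $j=1,2$. All tables here are $\bL$-tables.
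\end{defn}

\begin{prop}\label{prop:amalg}
If $\Lg$ has CIP over $\bL$, then $\equiv_\Lg$ has amalgamation on $\bL$-tables.
\end{prop}
\begin{proof}
Take distinct variables $p_i$ ($i\in I$) and $q^j_i$ ($i\in I_j$). Let $\nu_j$ say that exactly one $q^j_i$ is true, and that for this $i$ the only true $p$-variable is $p_{h_j(i)}$. Put
\[
\alpha_j=\delta_{S^j}(\vec q^{\,j})\wedge\bigwedge_{a\in A_j}K_a\nu_j .
\]
Then $\alpha_j$ holds at the root of the star of $S^j$, with the evident valuation of the leaves and all variables false at the root. By Lemma \ref{lem:star}, the two roots agree on all formulas in the shared symbols. Hence $\alpha_1\to\neg\alpha_2$ has no interpolant. By CIP, $\alpha_1\wedge\alpha_2$ holds at a world $w$ of some $\bL$-model.

Colour each $(A_1\cup A_2)$-successor $v$ of $w$ by a pair $(i_1,i_2)\in J$ such that $v\models q^j_{i_j}$ whenever $v$ is an $A_j$-successor. If $v$ is a successor of both kinds, the $p$-variables ensure that this pair lies in $J$. Otherwise the missing coordinate exists because the $h_j$ are onto. The table of $w$ is the required $U$.
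\end{proof}

It is convenient to allow several edges between two worlds. A \emph{graph} over a group $A$ has nodes, a valuation, and a relation $\to_X$ for each $X\in\Grp(A)$. The table of $w$ over $B\subseteq A$ consists of the rows $(X\cap B,\chi(v))$ with $w\to_Xv$ and $X\cap B\ne\emptyset$. This defines truth for formulas with agents in $A$. In a $\KD$-graph, each agent of $A$ occurs in a label leaving each node. In a $\KT$-graph, $w\to_Aw$ for all $w$. A model is regarded as a graph by labelling $(w,v)$ with $\lambda(w,v)\cap A$ when this is non-empty.

\begin{lem}\label{lem:graph}
Let $\bL\in\{\K,\KD,\KT\}$. A consequence which holds over $\bL$-models holds over $\bL$-graphs.
\end{lem}
\begin{proof}
Given a graph, take as worlds the pairs $(w,X)$ with $X\subseteq A$. For $(w,X)$ and $(v,Y)$, let $Z=A\setminus(X\triangle Y)$. The agents of $A$ leading from the first to the second are those of $Z$ if $w\to_Zv$, and none otherwise. Other agents get the identity relation. This is an $\bL$-model. For fixed $X$, every $Z$ arises from some $Y$. So $(w,X)$ and $w$ have the same tables for colourings of the first coordinate, and by induction they satisfy the same formulas.
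\end{proof}

\section{Main Theorem of $\K$ and $\KD$}\label{sec:main}

A language may be unable to notice that a successor shared by a group $X$ has been replaced by several copies, each shared by a part of $X$. We show that a language with CIP is determined by one canonical replacement of this kind.

\begin{defn}
A \emph{splitting} $c$ assigns a set $c(X,\Sigma)\subseteq\Grp(X)$ to each profile $\Sigma$ and each $X\in\Sigma$. Writing $\Sigma^c=\bigcup_{X\in\Sigma}c(X,\Sigma)$, we require:
\begin{enumerate}[(S1)]
\item $\bigcup c(X,\Sigma)=X$;
\item $c$ commutes with renamings, and $c(X,\Sigma)|B=c(X\cap B,\Sigma|B)$ whenever $X\cap B\neq\emptyset$;
\item $\bigcup_{Y\in c(X,\Sigma)}c(Y,\Sigma^c)=c(X,\Sigma)$.
\end{enumerate}
It is \emph{extensive} if $X\in c(X,\Sigma)$ always holds. For a table $S$, put
\[
S^c=\{(Y,i):(X,i)\in S,\ Y\in c(X,\Sigma(S))\}.
\]
The language $\Lg_c$ consists of all operators $O$ with $S\in O\Leftrightarrow S^c\in O$.
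\end{defn}

By (S1), $\Lg_c$ contains each $K_a$. By (S2) and (S3), $S[B,h]^c=S^c[B,h]$ and $(S^c)^c=S^c$. Consequently
\begin{equation}\label{eq:kernel}
S\equiv_{\Lg_c}T\quad\text{iff}\quad S^c=T^c .
\end{equation}
For the direction from left to right, code the names injectively in some $\{0,1\}^l$ and use the operator $\{U:U^c=S^c\}$.

\begin{ex}
The following are splittings:
\[
d_k(X,\Sigma)=\{Y\in\Grp(X):|Y|\le k\},\qquad
b_m(X,\Sigma)=\{X\}\cup\{Y\in\Grp(X):|Y|<m\}.
\]
The table $S^{d_k}$ records which $\dm{D_G}$ with $|G|\le k$ hold of each name. The table $S^{b_m}$ records this for $|G|<m$, together with the rows of $S$ of size at least $m$. By \eqref{eq:kernel} and Proposition \ref{prop:compare}, $\Lg_{d_k}\simeq\Dl_k$ and $\Lg_{b_m}\simeq\Bl_m$ over $\K$, and hence over every class of models.
\end{ex}

\begin{thm}\label{thm:main}
Let $\bL\in\{\K,\KD\}$. For every language $\Lg$, the following are equivalent over $\bL$:
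\begin{enumerate}[(i)]
\item $\Lg$ has CIP;
\item $\Lg$ has UIP;
\item $\Lg\simeq\Lg_c$ for a splitting $c$.
\end{enumerate}
The splitting in (iii) is unique.
\end{thm}

\subsection{From amalgamation to a splitting}

Fix a system with amalgamation on $\bL$-tables. An \emph{expansion} of a table $S$ over $(A,I)$ is a table $S^+$ over some $(A^+,I^+)$ with $A\subseteq A^+$, together with an onto map $h:I^+\to I$, such that $S^+[A,h]\equiv S$. It \emph{allows} the tables $U^+[A,h]$ with $U^+\equiv S^+$. Let $\Un(S)$ be the set of tables allowed by every expansion of $S$. This set is included in the class of $S$ and depends only on that class.

\begin{prop}\label{prop:split}
There is a unique splitting $c$ such that $S\equiv T\Leftrightarrow S^c=T^c$ for all $\bL$-tables. Moreover $\Un(S)=\{S^c\}$.
\end{prop}
\begin{proof}
\emph{Step 1: some expansion allows exactly $\Un(S)$.} Take two expansions, and rename their agents outside $A$ so that they share only $A$. An amalgam of them is again an expansion of $S$. By (E1), whatever it allows is allowed by both. Thus the allowed sets form a downward directed family of non-empty subsets of a finite set. Such a family has a least member. In particular $\Un(S)\ne\emptyset$.

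\emph{Step 2: $\Un(S[B,g])=\{U[B,g]:U\in\Un(S)\}$ for $g$ onto.} The expansion of Step 1 is also an expansion of $S[B,g]$, and as such it allows exactly the right-hand side. This proves $\subseteq$. Conversely, let $T^+$ be an expansion of $S[B,g]$, renamed so as to share only $B$ with $A$. An amalgam of $S$ and $T^+$ is an expansion of $S$, so it allows every $U\in\Un(S)$. By (E1), $T^+$ then allows $U[B,g]$.

\emph{Step 3: if $U\in\Un(S)$, $T\equiv S$ and $(Y,i)\in U$, then $T$ has a row $(X,i)$ with $Y\subseteq X$.} Give each row of $T$ a name of its own: let $T^\#$ have the set of names $T\sqcup I$ and the rows $(X,(X,i))$ for $(X,i)\in T$. With $h(X,i)=i$ and $h(i)=i$, this is an expansion of $S$, so it allows $U$. By (E2),
\begin{equation}\label{eq:below}
\text{every row of a table equivalent to $T^\#$ has the form $(Z,(X,i))$ with $Z\subseteq X$.}
\end{equation}
The claim follows.

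\emph{Step 4: $\Un(S)$ has only one element.} Let $U,U'\in\Un(S)$ and $y=(Y,i)\in U$. By symmetry it suffices to show $y\in U'$. Choose $x=(X,i)\in U$ with $X\supseteq Y$ maximal. By Step 2 there are $V,V'\in\Un(U^\#)$ with $V[A,h]=U$ and $V'[A,h]=U'$. The row $x$ of $U$ comes from a row of $V$. By \eqref{eq:below} and the maximality of $X$, that row is $(X,x)$.

Let $\tau$ exchange the names $x$ and $y$. In $U^\#[Y,\id]$, each of these names carries the single label $Y$. Therefore $U^\#[Y,\tau]=U^\#[Y,\id]$. By Step 2, $V[Y,\tau]\in\Un(U^\#[Y,\id])$, and $V[Y,\tau]$ contains $(Y,y)$. Step 3, applied with $T=V'[Y,\id]$, shows that $V'$ has a row $(Z,y)$ with $Z\supseteq Y$. By \eqref{eq:below}, $Z=Y$. Hence $y\in U'$.

\emph{Step 5: the splitting.} Write $\Un(S)=\{\kappa S\}$. Then $\kappa S\equiv S$, and $S\equiv T$ iff $\kappa S=\kappa T$. So $\kappa\kappa S=\kappa S$. The map $\kappa$ commutes with renamings, and with $S\mapsto S[B,g]$ for $g$ onto. If $g$ is injective, then $\kappa(S[A,g])$ uses only names in the image of $g$, by (E2). Applying a left inverse of $g$ shows $\kappa(S[A,g])=(\kappa S)[A,g]$. Thus $\kappa$ commutes with all the maps $S\mapsto S[B,g]$. Likewise, agents which occur in no row do not affect $\kappa S$.

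For a non-empty profile $\Sigma$, let $T_\Sigma=\{(X,X):X\in\Sigma\}$, a $\KD$-table over $(\bigcup\Sigma,\Sigma)$. Define $c(X,\Sigma)=(\kappa T_\Sigma)_X$. Let $S$ be a non-empty table with profile $\Sigma$, and let $N=\{(X,(X,i)):(X,i)\in S\}$, with set of names $S$. Exchanging the names $(X,i)$ and $(X,i')$ fixes $N$, so $(\kappa N)_{(X,i)}$ does not depend on $i$. The first projection of names sends $N$ to $T_\Sigma$, so this set is $c(X,\Sigma)$. The second projection sends $N$ to $S$, so $\kappa S=S^c$. For empty $S$ this equation follows from (E2). Now (S1), (S2) and (S3) follow by applying (E2), the commutation rules and $\kappa\kappa=\kappa$ to $T_\Sigma$.

Finally, let $c'$ be any splitting with $S\equiv T\Leftrightarrow S^{c'}=T^{c'}$. For each expansion of $S$ we have $(S^+)^{c'}\equiv S^+$ and $(S^+)^{c'}[A,h]=S^+[A,h]^{c'}=S^{c'}$. Hence $S^{c'}\in\Un(S)$, and $c'=c$.
\end{proof}

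\subsection{The interpolant formula}

We first treat the largest language. The argument is a variant, with labelled edges, of the usual semantic proof for $\K$ \cite{ghilardi,visser}.

\begin{prop}\label{prop:b1}
$\Bl_1$ has UIP over each $\bL\in\{\K,\KD,\KT\}$.
\end{prop}
\begin{proof}
We take the diamonds $\dm{G|H}$ as primitive. Let $\alpha$ have modal depth $d$ and put $A=\Agt(\alpha)$. Let $B$ and $P$ be the agents and variables of $\alpha$ outside $s$. In $\KD$, we assume that $\alpha$ has the valid conjuncts $\dm{\{a\}|\emptyset}\top$ for $a\in A$.

A \emph{type} is the set of subformulas of $\alpha$ true at some world of an $\bL$-model. Fix an $\bL$-model $M_0$ with a world $w_t$ of each type $t$. For $X\in\Grp(A)$, write $t\to_Xt'$ if some $\bL$-model has worlds $w,v$ of types $t,t'$ with $\lambda(w,v)\cap A=X$. A \emph{witness} for $\dm{G|H}\gamma$ at $t$ is a pair $(X,t')$ with $t\to_Xt'$, $X\cap(G\cup H)=G$ and $\gamma\in t'$. A diamond subformula belongs to $t$ iff it has a witness at $t$.

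For $Y\in\Grp(B)$, abbreviate $\dm{Y|B\setminus Y}$ by $\Diamond_Y$ and its dual by $\Box_Y$. Let $\Diamond_\emptyset\gamma$ be $\top$. Let $\Ef_0(t)$ be the conjunction of the literals over $P$ determined by $t$, and put
\[
\Ef_{n+1}(t)=\Ef_0(t)\wedge
\bigwedge_{Y\in\Grp(B)}\Box_Y\bigvee_{\substack{t\to_Xt'\\X\cap B=Y}}\Ef_n(t')
\ \wedge
\bigwedge_{\dm{G|H}\gamma\in t}\ \bigvee_{\text{its witnesses }(X,t')}\Diamond_{X\cap B}\,\Ef_n(t').
\]
Let $\theta=\bigvee_{t\ni\alpha}\Ef_d(t)$. Condition (i) is clear. By induction on $n$, a world of type $t$ satisfies $\Ef_n(t)$. This gives (ii).

For (iii), let $\alpha\models\beta$, where $\beta$ has no symbol from $s$. Let $M,w\models\Ef_d(t_0)$ with $\alpha\in t_0$. Choose a group $A'\supseteq\Agt(\beta)$ with $A\cap A'=B$, and put $\lambda'(v,u)=\lambda(v,u)\cap A'$ in $M$. We build a graph over $A\cup A'$. It consists of disjoint copies of $M$ and $M_0$, and of all triples $(t,v,n)$ with $n\le d$ and $M,v\models\Ef_n(t)$. At a triple, the variables of $\alpha$ are evaluated by $t$ and the others by $v$. Note that $t$ and $v$ agree on $P$. A triple $(t,v,0)$ has the same edges into $M$ as $v$. A triple $(t,v,n+1)$ has the following edges:
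\begin{enumerate}[(a)]
\item to $(t',u,n)$ with label $X\cup\lambda'(v,u)$, if $t\to_Xt'$ and $X\cap B=\lambda'(v,u)\cap B\neq\emptyset$;
\item to $w_{t'}$ with label $X$, if $t\to_Xt'$ and $X\cap B=\emptyset$;
\item to $u$ with label $\lambda'(v,u)$, if this set is non-empty and disjoint from $B$.
\end{enumerate}
In $\KT$, every triple also has a loop labelled $A\cup A'$.

Restrict all labels to $A'$. Then the edges (b) vanish, and every other edge from $(t,v,n)$ projects to an edge from $v$ with the same label. Conversely, every edge from $v$ is such a projection. For $n>0$ this follows from (c), or from (a) and the $\Box_Y$-conjuncts. Hence $(t,v,n)$ and $v$ agree on all subformulas of $\beta$.

Now restrict all labels to $A$, and let $n>0$. The edges (c) vanish. Every other edge from $(t,v,n)$ has some label $X$ and leads to $w_{t'}$ or to a triple $(t',u,n')$ with $n'\ge n-1$, where $t\to_Xt'$. By the last conjuncts of $\Ef_n(t)$, each diamond in $t$ has a witness which is realized by such an edge. By induction on a subformula $\gamma$ of $\alpha$, it follows that $(t,v,n)\models\gamma$ iff $\gamma\in t$, whenever $n$ is at least the depth of $\gamma$.

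These two descriptions of the edges also show that the graph is a $\KD$-graph when $\bL=\KD$. So it is an $\bL$-graph in each case. The node $(t_0,w,d)$ satisfies $\alpha$, and hence $\beta$ by Lemma \ref{lem:graph}. Therefore $M,w\models\beta$.
\end{proof}

\begin{prop}\label{prop:retract}
For every splitting $c$, $\Lg_c$ has UIP over $\K$ and $\KD$. It has UIP over $\KT$ if $c$ is extensive or $c=d_k$.
\end{prop}
\begin{proof}
For a model $M$ and a group $A$, let $M^c$ be the graph with the same worlds and valuation in which $w\to_Yv$ iff $v$ is an $A$-successor of $w$ and $Y\in c(\lambda(w,v)\cap A,\Sigma_A(w))$. If $w$ has the table $S$ in $M$ over some $B\subseteq A$, then by (S2) it has the table $S^c$ in $M^c$. So $M$ and $M^c$ agree on all $\Lg_c$-formulas with agents in $A$.

For a $\Bl_1$-formula $\theta$, let $\theta^c$ result from replacing each $\dm{G|H}$ by the unary operator $\{S:(G,1)\in S^c\}$ with group $G\cup H$. This operator is in $\Lg_c$, and $\theta^c$ has the same symbols as $\theta$. By induction, $M,w\models\theta^c$ iff $M^c,w\models\theta$.

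Let $\alpha$ be an $\Lg_c$-formula. Since $\Lg_c\le\Bl_1$, it has a post-interpolant $\theta$ in $\Bl_1$. We claim that $\theta^c$ is one in $\Lg_c$. Let $\beta$ be as in condition (iii), so that $\alpha\models\theta\models\beta$, and let $A$ contain the agents of $\alpha$ and $\beta$. If $M$ is an $\bL$-model, then $M^c$ is an $\bL$-graph: use (S1) for $\KD$ and extensivity for $\KT$. By Lemma \ref{lem:graph},
\[
M,w\models\alpha\ \Rightarrow\ M^c,w\models\alpha\ \Rightarrow\ M^c,w\models\theta\ \Rightarrow\ M^c,w\models\beta\ \Rightarrow\ M,w\models\beta .
\]
The middle statement says $M,w\models\theta^c$, which proves the claim.

For $\Dl_k$ over $\KT$, add a loop labelled $A$ to each node of $M^{d_k}$. As $M$ is reflexive, this does not affect $\Dl_k$-formulas. In the translation of $\dm{G|\emptyset}\gamma$, add the translation of $\gamma$ as a disjunct. The same argument then applies.
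\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The step (ii)$\Rightarrow$(i) is immediate, and (iii)$\Rightarrow$(ii) is Proposition \ref{prop:retract}. Assume (i). By Propositions \ref{prop:amalg} and \ref{prop:split} and by \eqref{eq:kernel}, there is exactly one $c$ such that $\equiv_\Lg$ and $\equiv_{\Lg_c}$ agree on $\bL$-tables. Proposition \ref{prop:compare} gives (iii) and the uniqueness.
\end{proof}

\section{Guarded Distributed Knowledge}\label{sec:guard}

If $c$ is extensive, then $\Lg_c$ contains every $D_G$. In this section we list all the other splittings.

A \emph{configuration} is a profile $\Theta$ with $\bigcup\Theta\in\Theta$. Two agents of $\bigcup\Sigma$ are \emph{twins} in $\Sigma$ if they belong to the same members of $\Sigma$. The nullary operator $a\approx b$ is true at $w$ iff $R_a(w)=R_b(w)$.

\begin{defn}
A \emph{guard} is a class $\Hg$ of configurations which contains $\{\{a\}\}$ and is closed under renamings and non-empty restrictions. It is \emph{of the first kind} if $\Theta\in\Hg$ implies $\Grp(\bigcup\Theta)\in\Hg$. It is \emph{of the second kind} if
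\begin{itemize}
\item for $\Theta\in\Hg$, the set of all non-empty unions of twin classes of $\Theta$ is in $\Hg$; and
\item $\Hg$ is closed under adding a new agent as a twin of an old one.
\end{itemize}
The \emph{guarded} operator $\dm{D^\Hg_G}$ is given by
\[
w\models\dm{D_G^\Hg}\alpha\quad\text{iff}\quad w\models\dm{D_G}\alpha\ \text{ and }\ \Sigma_G(w)\in\Hg .
\]
The language $\Dl_\Hg$ consists of these operators and the $K_a$. The language $\Dl_\Hg^\approx$ also has the operators $a\approx b$.
\end{defn}

Thus a group may pool its information only when the information sets of its members overlap in a permitted pattern. For instance, $\Dl_k$ corresponds to the guard of all configurations with at most $k$ agents. Another guard of the first kind consists of the renamings of $\{\{a\}\}$ and $\Grp(\{a,b\})$. It lets two agents pool their information only when neither information set includes the other.

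\begin{thm}\label{thm:guard}
Over $\K$ and over $\KD$, the following hold.
\begin{enumerate}[(i)]
\item $\Dl_\Hg$ has UIP for each guard $\Hg$ of the first kind, and $\Dl_\Hg^\approx$ has UIP for each guard $\Hg$ of the second kind.
\item If $\Lg$ has CIP, then $\Dl_\omega\le\Lg$, or $\Lg$ is equivalent to one of the languages in (i).
\end{enumerate}
\end{thm}

Fix a splitting $c$. Call a configuration $\Theta$ \emph{solid} if $\bigcup\Theta\in c(\bigcup\Theta,\Theta)$. By (S2), for a group $G\subseteq X\in\Sigma$,
\begin{equation}\label{eq:solid}
\Sigma|G\text{ is solid}\quad\text{iff}\quad\text{some member of $c(X,\Sigma)$ includes $G$.}
\end{equation}
So the solid configurations form a guard, and $c$ is extensive iff all configurations are solid. Say that $b$ \emph{depends on $G$ in $\Sigma$} if any two members of $\Sigma\cup\{\emptyset\}$ with the same intersection with $G$ either both contain $b$ or both omit it.

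We use the multidimensional form of the Hales--Jewett theorem \cite{hj}. For each finite alphabet $\Lambda$ and all $r,e\ge1$ there is $N$ with the following property. For every $r$-colouring of $\Lambda^N$, there are $e$ disjoint non-empty \emph{blocks} of positions and a word $x^0$ such that all words which are constant on each block and agree with $x^0$ outside the blocks have the same colour. These words form a \emph{subspace}. This form follows from the case $e=1$, applied to the alphabet $\Lambda^e$.

\begin{lem}\label{lem:hj}
Suppose that $c$ is not extensive. Let $G\subseteq X\in\Sigma$ and let $\Sigma|G$ be solid. Then there is $Y\in c(X,\Sigma)$ such that $G\subseteq Y$ and every member of $Y$ depends on $G$ in $\Sigma$.
\end{lem}
\begin{proof}
Fix a configuration $\Theta$ which is not solid, and put $Z=\bigcup\Theta$. Let $A=\bigcup\Sigma$, $\Sigma_0=\Sigma\cup\{\emptyset\}$ and $T=\{\rho\cap G:\rho\in\Sigma_0\}$. A \emph{section} is a map $\sigma:T\to\Sigma_0$ with $\sigma(t)\cap G=t$ for all $t$. The alphabet $\Lambda$ consists of the pairs $(\sigma,z)$ with $\sigma$ a section and $z\in Z$. Choose $N$ for $|c(X,\Sigma)|$ colours and $|\Theta|$ blocks. For $x\in\Lambda^N$, let $x_n$ be the section in position $n$.

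We glue many copies of $\Sigma$ along $G$. Take a new agent $b_x$ for each $b\in A\setminus G$ and $x\in\Lambda^N$. Let $\Sigma^+$ consist of the non-empty sets among
\begin{align*}
\rho^+&=(\rho\cap G)\cup\{b_x:x\in\Lambda^N,\ b\in\rho\setminus G\}&&(\rho\in\Sigma),\\
\rho_{n,t}&=t\cup\{b_x:x\in\Lambda^N,\ b\in x_n(t)\setminus G\}&&(1\le n\le N,\ t\in T).
\end{align*}
For each $x$, the restriction of $\Sigma^+$ to $A_x=G\cup\{b_x:b\in A\setminus G\}$ is a copy of $\Sigma$, in which $X^+$ restricts to the copy of $X$. In particular $\Sigma^+|G=\Sigma|G$. By \eqref{eq:solid}, some $Y^+\in c(X^+,\Sigma^+)$ includes $G$. By (S2), $Y^+\cap A_x$ is the copy of some $Y_x\in c(X,\Sigma)$ with $G\subseteq Y_x$.

Colour $x$ by $Y_x$. Take a subspace on which the colour is a constant $Y$, and index its blocks by the members of $\Theta$. We claim that $Y$ is as required.

Suppose that $b\in Y$ does not depend on $G$. Then $b\notin G$, and there are sections $\sigma,\sigma'$ which differ at only one argument $t_0$, with $b\in\sigma(t_0)$ and $b\notin\sigma'(t_0)$. For $z\in Z$, let $x(z)$ be the word of the subspace whose letter on the block $C\in\Theta$ is $(\sigma,z)$ if $z\in C$, and $(\sigma',z)$ otherwise. These words are distinct, and $F=\{b_{x(z)}:z\in Z\}$ is included in $Y^+$.

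If $n$ lies in the block $C$, then $\rho_{n,t_0}\cap F=\{b_{x(z)}:z\in C\}$. Every other set listed in $\Sigma^+$ includes $F$ or is disjoint from it. Since $Z\in\Theta$, it follows that $\Sigma^+|F$ is a copy of $\Theta$. But $F\subseteq Y^+$, so $\Theta$ is solid by \eqref{eq:solid}. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:guard}]
(i) Call the singletons in $\bigcup\Sigma$ \emph{atoms} if $\Hg$ is of the first kind. Call the twin classes of $\Sigma$ atoms if it is of the second kind. Define
\begin{equation}\label{eq:guard}
c(X,\Sigma)=\{Y\in\Grp(X):Y\text{ is a union of atoms and }\Sigma|Y\in\Hg\}.
\end{equation}
Each atom inside $X$ belongs to this set, which gives (S1). In (S2), the inclusion $\subseteq$ holds because $\Hg$ is closed under restriction. For $\supseteq$, enlarge $Y\in c(X\cap B,\Sigma|B)$ to the union of the atoms of $\Sigma$ which meet it. For (S3), note that $\Sigma^c$ has the same atoms as $\Sigma$. If $Y\in c(X,\Sigma)$, then all non-empty unions of atoms inside $Y$ belong to $c(X,\Sigma)$. Hence $c(Y,\Sigma^c)\subseteq c(X,\Sigma)$. Also $\Sigma^c|Y$ consists of exactly these unions, so it is in $\Hg$ and $Y\in c(Y,\Sigma^c)$. Thus $c$ is a splitting.

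We have $(Y,i)\in S^c$ iff $Y$ is a union of atoms and $\dm{D_Y^\Hg}$ holds of the name $i$ in $S$. Conversely, $\dm{D_G^\Hg}$ holds of $i$ in $S$ iff $G\subseteq Y$ for some $(Y,i)\in S^c$. For the second kind, $S$ and $S^c$ also satisfy the same statements $a\approx b$. So $\Lg_c$ is equivalent to $\Dl_\Hg$, respectively $\Dl_\Hg^\approx$, by \eqref{eq:kernel} and Proposition \ref{prop:compare}. Theorem \ref{thm:main} gives UIP.

(ii) Let $\Lg\simeq\Lg_c$. We may assume that $c$ is not extensive. Let $\Hg$ be the guard of solid configurations. For a profile $\Sigma$, we now call the twin classes of $\Sigma^c$ atoms, so that every member of $\Sigma^c$ is a union of atoms. By (S1), agents which are not twins in $\Sigma$ are not twins in $\Sigma^c$. There are two cases.
\begin{itemize}
\item The set $c(\{a,b\},\{\{a,b\}\})$ contains a singleton. By (S2), any two twins of $\Sigma$ are then separated in $\Sigma^c$. So the atoms are singletons.
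\item This set is $\{\{a,b\}\}$. By (S2), twins of $\Sigma$ remain twins. So the atoms are the twin classes of $\Sigma$.
\end{itemize}

First, every atom belongs to $\Sigma^c$. Indeed, apply Lemma \ref{lem:hj} to $\Sigma^c$ and $G=\{a\}$. By (S3) it yields $Y\in\Sigma^c$ which contains $a$ and whose members depend on $\{a\}$ in $\Sigma^c$. Comparison with $Y$ and with $\emptyset$ shows that they are twins of $a$. So $Y$ is the atom of $a$.

Next we prove \eqref{eq:guard}. The inclusion $\subseteq$ follows from \eqref{eq:solid}. Let $G\subseteq X$ be a non-empty union of atoms with $\Sigma|G$ solid. Some member of $c(X,\Sigma)$ includes $G$, and by (S3) it belongs to $c(Y,\Sigma^c)$ for some $Y\in c(X,\Sigma)$. Hence $\Sigma^c|G$ is solid. Lemma \ref{lem:hj} gives $Y'\in c(Y,\Sigma^c)\subseteq c(X,\Sigma)$ which includes $G$ and whose members depend on $G$ in $\Sigma^c$. No $b\in X\setminus G$ depends on $G$, because the atom of $b$ and the empty set both miss $G$. Thus $Y'=G$, as required.

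Finally, let $\Theta\in\Hg$ and $Z=\bigcup\Theta$. By \eqref{eq:guard}, $\Theta^c$ consists of all non-empty unions of atoms. By (S3), $Z\in c(Z,\Theta^c)$, so $\Theta^c\in\Hg$. In the first case, this says that $\Hg$ is of the first kind. In the second case, a member of $c(X,\Sigma)$ contains all twins of its elements. So $\Hg$ is closed under adding twins, by \eqref{eq:solid}, and it is of the second kind. The proof of (i) now identifies $\Lg_c$.
\end{proof}

\begin{cor}\label{cor:finite}
Over $\K$ and over $\KD$, for each $n\ge1$ there are, up to equivalence, only finitely many languages with UIP whose operators have at most $n$ agents each. It is decidable whether a finitely generated language, given by the tables of its operators, has UIP.
\end{cor}
\begin{proof}
Let $\Lg\simeq\Lg_c$ be such a language and let $|A|=n+1$. The one-name tables with profiles $\Grp(A)$ and $\Grp(A)\setminus\{A\}$ have the same restrictions to all proper subsets of $A$, so they are equivalent. By \eqref{eq:kernel}, $\Grp(A)$ is not solid. Hence $c$ has the form \eqref{eq:guard}, and each member of $\Hg$ has at most $n$ atoms. Such a guard is determined by its members with at most $n$ agents. So there are finitely many candidates, and they can be listed.

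For each candidate, the guarded operators with $|G|\le n$ suffice to generate its language, together with $\approx$ for the second kind. Equivalence of finitely generated languages is decidable by Proposition \ref{prop:compare}(iii).
\end{proof}

The first alternative of Theorem \ref{thm:guard}(ii) also contains natural languages.

\begin{ex}
Let $G\preceq H$ be true at $w$ iff $R_G(w)\subseteq R_H(w)$. This is the comparison operator which Baltag and Smets \cite{baltag} study over $\Sf$. Let $c(X,\Sigma)$ consist of the non-empty sets $X\cap X_1\cap\dots\cap X_r$ with $r\ge0$ and $X_1,\dots,X_r\in\Sigma$. This is an extensive splitting. The tables $S$ and $S^c$ agree on all $D_G$ and all comparisons. Conversely, $(Y,i)\in S^c$ iff $\dm{D_Y}$ holds of $i$ and $Y\preceq\{b\}$ fails for all $b\in A\setminus Y$. So $\Lg_c$ is equivalent to distributed knowledge with comparisons. By Proposition \ref{prop:retract}, this language has UIP over $\K$, $\KD$ and $\KT$.
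\end{ex}

\begin{prop}
Over $\K$ and over $\KD$, there are continuum many inequivalent languages which include $\Dl_\omega$ and have UIP.
\end{prop}
\begin{proof}
For $n\ge3$, an \emph{$n$-cycle} of $\Sigma$ is a set $C$ of $n$ agents $a_j$ ($j\in\mathbb Z/n$) such that all $\{a_j,a_{j+1}\}$ belong to $\Sigma|C$. For $N\subseteq\{3,4,\dots\}$, let $c_N(X,\Sigma)$ consist of $X$ and all $Y\in\Grp(X)$ which include no $n$-cycle of $\Sigma$ with $n\in N$. Conditions (S1) and (S2) are immediate. Condition (S3) holds because $c_N$ is extensive and every cycle of $\Sigma$ is a cycle of $\Sigma^{c_N}\supseteq\Sigma$.

Let $\Sigma$ consist of the edges of a cycle graph on $n$ agents $C$, and of $X=C\cup\{b\}$ with $b$ new. Then $C\in c_N(X,\Sigma)$ iff $n\notin N$. So the $c_N$ are distinct, and Theorem \ref{thm:main} applies.
\end{proof}

\section{Pooling Rules and UIP in Logic $\KT$}\label{sec:kt}

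\subsection{Amalgamation from reflexive models}

In a reflexive model, the current world contributes a row to its own table. For pooling languages and distributed languages, this row can be separated from the others. For a table $S$ over $(A,I)$, let $S^*=S\cup\{(A,*)\}$, where $*$ is a new name. If $A=\emptyset$, no row is added. Put $S\equiv^*_\Lg T$ iff $S^*\equiv_\Lg T^*$. This is a system on all tables.

If $\Lg$ is pooling, then $\equiv_\Lg$ is computed \emph{name by name}: $S\equiv_\Lg T$ iff, for every $i$, the one-name tables given by $S_i$ and $T_i$ are equivalent. In that case $\equiv_\Lg^*$ equals $\equiv_\Lg$.

\begin{lem}\label{lem:kt}
Suppose that $\Lg$ is pooling and has CIP over $\KD$ or $\KT$, or that $\Lg$ is distributed and has CIP over $\KT$. Then $\equiv^*_\Lg$ has amalgamation on $\K$-tables.
\end{lem}
\begin{proof}
Run the proof of Proposition \ref{prop:amalg} for the tables $(S^j)^*$, with $h_j(*)=*$, and add the conjunct $q^j_*$ to $\alpha_j$. To satisfy $\alpha_j$, take the star of $S^j$, make its root reflexive for all agents, and give the root the name $*$. The conclusion of Lemma \ref{lem:star} holds for these reflexive stars. Indeed, by induction on formulas in the shared symbols, truth at a world of either star depends only on its name in $I\cup\{*\}$, and in the same way in both.

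We obtain a table $U$ with $U[A_j,\pr_j]\equiv_\Lg(S^j)^*$. Let $U^-$ be $U$ without the name $(*,*)$ and its rows. If $\Lg$ is pooling, then $U^-$ is an amalgam, because equivalence is computed name by name. In the remaining case, $U$ is the table of a reflexive world named $(*,*)$. Hence $\dn U=\dn((U^-)^*)$, where $(*,*)$ is identified with $*$. As $\Lg$ is distributed, $U^-$ is again an amalgam.
\end{proof}

\subsection{Main theorem for pooling and distributed languages}

\begin{thm}\label{thm:chain}
Let $\bL\in\{\K,\KD,\KT\}$. The following hold over $\bL$.
\begin{enumerate}[(i)]
\item A pooling language has CIP iff it has UIP iff it is equivalent to a member of the strictly increasing chain
\[
\Dl_1<\Dl_2<\cdots<\Dl_\omega<\cdots<\Bl_2<\Bl_1 .
\]
\item A distributed language has CIP iff it has UIP iff it is equivalent to $\Dl_k$ for some $1\le k\le\omega$.
\end{enumerate}
\end{thm}
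\begin{proof}
All members of the chain have UIP by Proposition \ref{prop:retract}. They have distinct splittings, and hence distinct systems. So the chain is strict over $\K$ and $\KD$. It is strict over $\KT$ as well, since the proof of (i)$\Rightarrow$(ii) in Proposition \ref{prop:compare} works for $\equiv^*$ with reflexive stars. It remains to classify the languages $\Lg$ with CIP.

(i) By Proposition \ref{prop:amalg} or Lemma \ref{lem:kt}, $\equiv_\Lg$ has amalgamation on $\K$-tables. Let $c$ be its splitting. Then $\Lg\simeq\Lg_c$ over $\K$, and hence over $\bL$.

We show that $c(X,\Sigma)=c(X,\{X\})$. Consider any expansion of $T_\Sigma=\{(X,X):X\in\Sigma\}$. Its rows whose names are mapped to $X$ form an expansion of the one-name table $\{(X,X)\}$. That expansion allows the table with profile $c(X,\{X\})$. Since equivalence is computed name by name, the whole expansion allows $\{(Y,X):X\in\Sigma,\ Y\in c(X,\{X\})\}$. By Proposition \ref{prop:split}, this table is $T_\Sigma^c$.

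Consequently, whether $Y\in c(X,\Sigma)$ depends only on the pair $(i,j)=(|Y|,|X\setminus Y|)$, where $i\ge1$ and $j\ge0$. Let $Q$ be the set of pairs for which it holds. By (S1), $(1,0)\in Q$. By (S2), applied to the removal of one agent,
\begin{equation}\label{eq:q}
(i,j)\in Q\quad\text{iff}\quad(i+1,j)\in Q\ \text{ or }\ (i,j+1)\in Q .
\end{equation}
In particular $Q$ is closed downwards. By (S3), if $(i+1,j)\in Q$ and $(i,1)\in Q$, then $(i,j+1)\in Q$. So if $(i,1)\in Q$ for all $i$, induction on $j$ shows that $c=d_\omega$.

Otherwise, let $m$ be least with $(m,1)\notin Q$. Then $Q$ has no pair with $i\ge m$ and $j\ge1$. If $m>1$, then $(m-1,1)\in Q$, and \eqref{eq:q} gives $(m-1,j)\in Q$ for all $j$. So $Q$ contains all pairs with $i<m$. If $(m,0)\notin Q$, then $m>1$ and $c=d_{m-1}$. If $(m,0)\in Q$, then \eqref{eq:q} gives $(i,0)\in Q$ for all $i$, and $c=b_m$.

(ii) Let $c$ be the splitting of $\equiv_\Lg$ if $\bL\neq\KT$, and of $\equiv_\Lg^*$ if $\bL=\KT$. In either system $T_\Sigma$ is equivalent to $\dn T_\Sigma$. Writing $\dn\Sigma$ for the profile of the latter, we get
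\[
c(X,\Sigma)=\bigcup_{Z\in\Grp(X)}c(Z,\dn\Sigma).
\]
By \eqref{eq:solid}, a group $Y\subseteq X$ belongs to this union iff $(\dn\Sigma)|Y=\Grp(Y)$ is solid; for the backward direction take $Z=Y$. This condition depends only on $|Y|$, holds for singletons and passes to subgroups. So $c=d_k$ for some $k$. This settles $\K$ and $\KD$.

For $\KT$, we have shown that $\equiv_\Lg^*$ and $\equiv^*_{\Dl_k}$ coincide. Let $S$ and $T$ be tables over $(A,I)$ which both contain a row $(A,i)$. Let $S^-$ and $T^-$ result from deleting their rows named $i$. Up to $\dn$, the tables $S$ and $(S^-)^*$ are obtained from each other by the maps of names $i\mapsto*$ and $*\mapsto i$, and likewise for $T$. Hence $S\equiv T$ iff $S^-\equiv^*T^-$, for any distributed language. So $\equiv_\Lg$ and $\equiv_{\Dl_k}$ agree on the tables containing $(A,i)$. The table of a reflexive world of colour $i$ contains this row. Thus each operator of one language is defined in the other by a case distinction on the truth values of its arguments at the current world, followed by a disjunction of formulas $\delta_S$.
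\end{proof}

\begin{ex}
A group $G$ has \emph{cautious distributed belief} in $\alpha$ if $D_H\alpha$ holds for every maximal $H\in\Grp(G)$ with $R_H(w)\ne\emptyset$ \cite{lindqvist}. These operators form a distributed language. On reflexive models they coincide with the $D_G$, so the language is not equivalent to any $\Dl_k$ with $k$ finite. Over $\KD$ its variable-free formulas are all equivalent to $\top$ or $\bot$, so it does not define $D_{\{a,b\}}\bot$. Hence it lacks CIP over $\K$ and $\KD$.
\end{ex}

\begin{rem}\label{rem:su}
The positive statement for $\Dl_\omega$ is the theorem stated by Su \cite{su}. We have not relied on its proof, because the formula in \cite[Definition 5.1]{su} needs a repair. For the antecedent $D_{\{1\}}p,\,D_{\{2\}}(p\to q)$ and the empty succedent, the formula $\mathcal A_{(p,3)}$ defined there is equivalent to $\bot$. It therefore misses the consequence $D_{\{1,2\}}q$. The reason is that only the groups displayed in the antecedent are used, and not their unions. In Proposition \ref{prop:b1}, the boxes range over all groups of retained agents.
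\end{rem}

\section{Craig Agent-interpolation in Logic $\Sf$}\label{sec:s5}

Over $\Sf$ the upper half of the chain disappears. The positive statement for $k=\omega$ below was proved by Murai, Liu and Sano \cite{mls}. Our proof of the positive direction uses bisimulation products, as in Marx \cite{marx}.

\begin{thm}\label{thm:s5}
A pooling language has CIP over $\Sf$ iff it is equivalent over $\Sf$ to $\Dl_k$ for some $1\le k\le\omega$.
\end{thm}
\begin{proof}
Suppose that $\alpha\models\beta$ in $\Dl_k$ has no interpolant. By compactness, there is an $\omega$-saturated $\Sf$-model with worlds $w_1\models\alpha$ and $w_2\models\neg\beta$ which agree on all $\Dl_k$-formulas in the shared symbols. Let $Z$ be the set of all pairs of worlds which agree on these formulas. By saturation, $Z$ is a bisimulation for each $R_G$ with $G$ a group of at most $k$ shared agents.

Make $Z$ an $\Sf$-model as follows. Agent $a$ relates $(u_1,u_2)$ to $(v_1,v_2)$ iff $u_1R_av_1$ in case $a\in\Agt(\alpha)$, and $u_2R_av_2$ in case $a\in\Agt(\beta)$. The variables of $\alpha$ are evaluated in the first coordinate and the others in the second. The first projection is a bounded morphism for each $R_G$ with $G\subseteq\Agt(\alpha)$ and $|G|\le k$. Indeed, given $u_1R_Gv_1$, obtain $v_2$ from the bisimulation for $G\cap\Agt(\beta)$, or take $v_2=v_1$ if this set is empty. The same holds for the second projection and $\beta$. Hence $(w_1,w_2)\models\alpha\wedge\neg\beta$, a contradiction.

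Conversely, let $\Lg$ be a pooling language with CIP. For $[f]\in\Lg$ with group $A$ and a minimal member $X$ of $f$, put
\[
E\gamma=\dm f\gamma\wedge\bigwedge_{z\in A\setminus X}K_z\neg\gamma .
\]
If $w\models E\gamma$, then $\gamma$ holds at some $v$ with $\lambda(w,v)\cap A=X$.

\emph{Every $f$ is closed upwards in $\Grp(A)$.} Suppose not. Then some minimal $X\in f$ has a superset outside $f$. Let $Y$ be a minimal such superset, and pick $a\in X$ and $b\in Y\setminus X$. With $i,j\in\{0,1\}$ in $\alpha$ and $i,j\in\{0,1,2\}$ in $\beta$, put
\begin{align*}
\alpha={}&Eq_{10}\wedge Eq_{11}\wedge EEq_{00}\wedge EEq_{01}\wedge K_a\bigvee_{i,j}q_{ij}\\
&\wedge K_a\bigwedge_{i,j}\Big(q_{ij}\to[f]\neg q_{i,1-j}\wedge\bigwedge_{z\in A\setminus Y}K_z\neg q_{i,1-j}\Big),\\
\beta={}&r_0\wedge Er_1\wedge Er_2\wedge K_a\bigwedge_{i\ne j}(r_i\to K_b\neg r_j).
\end{align*}
Let $C$ be the $R_X$-class of $w$. If $w\models\alpha$, then the four variables $q_{ij}$ cover $C$ and each is true somewhere in $C$. If $u,v\in C$ satisfy $q_{i0}$ and $q_{i1}$ respectively, then $\lambda(u,v)\cap A$ lies between $X$ and $Y$ and is not in $f$. So it equals $Y$, and $uR_bv$. Hence $C$ meets at most two $R_b$-classes. If $w\models\beta$, then $C$ meets at least three. Thus $\alpha\models\neg\beta$, and no variable is shared.

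Let $M_n$ have the worlds $\{0,\dots,n-1\}\times\{0,1\}$. Agents in $X$ have the universal relation, agents in $Y\setminus X$ relate worlds with the same first coordinate, and the others have the identity. At $(0,0)$, the model $M_2$ satisfies $\alpha$ when $q_{ij}$ holds just at $(i,j)$, and $M_3$ satisfies $\beta$ when $r_i$ holds just at the worlds $(i,j)$. Every world of both models has the profile $\{X,Y,A\}$ over $A$. So all these worlds agree on variable-free formulas with agents in $A$, and there is no interpolant.

\emph{The language is some $\Dl_k$.} Now $[f]\gamma$ is the conjunction of the $D_X\gamma$ with $X$ minimal in $f$. Let $k$ be the supremum of the sizes of these sets $X$, so that $\Lg\le\Dl_k$. It suffices to show $D_G\in\Lg$ whenever $G$ is a subgroup of such an $X$. Pick $a_0\in G$ and put
\[
\alpha=E\neg p,\qquad\beta=\bigwedge_{a\in G}K_aq_a\wedge K_{a_0}\Big(\bigwedge_{a\in G}q_a\to p\Big).
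\]
Then $\alpha\models\neg\beta$, and the shared symbols are $p$ and the members of $G$. The formula $\alpha$ holds at the $p$-world of a model with one $p$-world and one $\neg p$-world, in which the agents of $X$ are universal and the others have the identity. The formula $\beta$ holds at the origin of $\{0,1\}^G$, where $R_a$ is agreement in coordinate $a$ for $a\in G$, the variable $q_a$ says that this coordinate is $0$, and $p$ says that the sum of the coordinates is even.

For every group $H\subsetneq G$, each $R_H$-class of either model contains both a $p$-world and a $\neg p$-world. So the two chosen worlds agree on all formulas built from $p$ and these $D_H$. If $D_G\notin\Lg$, then every operator of $\Lg$ with agents in $G$ is a conjunction of such $D_H$, and there is no interpolant. Hence $D_G\in\Lg$.
\end{proof}

\section{Conclusion and Future Direction}

For languages of group operators over $\K$ and $\KD$, we have characterized agent-interpolation (Theorem \ref{thm:main}) and shown that it forces distributed knowledge in a full or guarded form (Theorem \ref{thm:guard}). For pooling languages and distributed languages we obtained explicit lists which also cover $\KT$ (Theorem \ref{thm:chain}). Over $\Sf$, CIP singles out the languages $\Dl_k$ among pooling languages (Theorem \ref{thm:s5}).

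Several questions are not settled here. We have not classified arbitrary group operators over $\KT$ or $\Sf$. The exchange of names in Step 4 of Proposition \ref{prop:split} is not available when one of the two rows is the current world. Our result for $\Sf$ concerns CIP only. The extensive splittings are described by (S1)--(S3), but not by a list like that of Theorem \ref{thm:guard}. Finally, the positive results restrict to any finite set of agents, whereas Proposition \ref{prop:split} and Lemma \ref{lem:hj} use an unbounded supply of new agents. It would be interesting to know how many agents are needed to witness a failure of CIP for operators of a given size.

\end{document}
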